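# A sharp coupling threshold for multistable synchrony in weakly heterogeneous stellate–basket networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd, Desroches, Cayco-Gajic and Gutkin studied an exact neural mass model in which a chemically coupled (stellate) cluster and an electrically coupled (basket) cluster inhibit each other. They found numerically that strong inter-cluster coupling $J_c$ makes it bistable. We ask how weak this coupling can be, and how many states can coexist. We work in the limit of small heterogeneity $\Delta$, with any fixed gap-junction strength $g>0$ and synaptic time constant $\tau$. The stellate self-inhibition $J_1$ is $O(\Delta)$ and below its Hopf threshold, and a tonic input holds the basket cluster a fixed multiple of $\Delta$ below its firing threshold. In this regime we prove that the critical coupling is
$$J_*=\pi\sqrt{2\sqrt2\,\big[(1+4\tau^2)\Delta-\tau|J_1|/\pi\big]}.$$
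If $|J_c|/J_*$ is fixed and at most one, every solution eventually stops producing basket volleys. If this ratio is fixed and exceeds one, and the basket cluster is close enough to threshold, a stable asynchronous state coexists with at least $\mathrm{const}\cdot\Delta^{-1/2}$ exponentially stable rhythms. Two clusters can therefore hold arbitrarily many rhythms at arbitrarily weak coupling.

## I. INTRODUCTION

Interneurons communicate through inhibitory synapses and through gap junctions, in proportions that depend on cell type. In the cerebellar molecular layer, stellate cells are mainly coupled chemically and basket cells mainly electrically. A circuit of this kind with several attractors could convert a transient input into a lasting change of synchrony.

The question can be studied with the exact mean-field reduction of quadratic integrate-and-fire (QIF) neurons [2], which extends to first-order synapses [3] and gap junctions [4]. Todd et al. [1] applied it to the stellate–basket circuit. At $\Delta=0.3$, they observed coexisting asynchrony and synchrony for $J_c\lesssim-5$. Their state diagram shows at most two attractors at a time, and in its oscillatory regimes the two clusters share one frequency.

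Other studies of these models also report small numbers of states. One electrically coupled population has a narrow bistable region [4]. Two inhibitory populations lock in ratios such as 2:1 and 3:1 as the couplings vary [5]. A three-population model can have a stable equilibrium together with two stable rhythms [6]. Much larger families of periodic solutions are known for long delays [7] and for weakly damped kicked rotors [8]. We know of no earlier proof of an unbounded family of attractors, or of a sharp threshold for sustained synchrony, in the model of [1].

Here we obtain both, for weak heterogeneity and a basket cluster just below threshold. Section II describes each cluster. Section III gives the lower bound on the coupling (Theorem 3) and the matching construction (Theorem 4 and Corollary 5). The main proofs are in the Appendix.

The mechanism combines three classical ideas: the neutral coherence of identical oscillators [9], Kapitza's rectification of a fast ripple [10], and the conversion of elliptic points of the standard map into sinks by weak damping [8, 11].

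## II. THE TWO CLUSTERS

### A. The model

Each cluster is an infinite all-to-all network of QIF neurons with Lorentzian excitabilities of half-width $\Delta$. We use Eq. (5) of [1] with $\tau_m=a=\bar\eta=1$ and the cell-type connectivity $g_1=J_2=0$. Cluster 2, the basket cluster, receives a tonic input $I$:
$$
\begin{aligned}
\dot r_1&=\Delta/\pi+2r_1v_1, & \dot v_1&=v_1^2-\pi^2r_1^2+1+J_1s_1+J_cs_2,\\
\dot r_2&=\Delta/\pi+2r_2v_2-gr_2, & \dot v_2&=v_2^2-\pi^2r_2^2+1+I+J_cs_1,\\
\tau\dot s_j&=-s_j+r_j, & j&=1,2.
\end{aligned}\tag{1}
$$
The phase space is $r_j>0$, $s_j\ge0$. We set
$$\Delta=\varepsilon^2,\qquad J_c=-\pi c\varepsilon,\qquad J_1=-\pi k\varepsilon^2,\qquad 1+I=c\varepsilon+\mu\varepsilon^2. \tag{2}$$
The stellate rate is close to $1/\pi$ on average, so $\mu\Delta$ is the net mean drive of the basket cluster to leading order.

**Standing assumptions.** The numbers $\tau,g,c>0$, $k\ge0$ and $\mu<0$ are fixed, and $\varepsilon$ is sufficiently small. We put $h=(1+4\tau^2)^{-1/2}$ and assume
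$$\beta:=k\tau h^2<1 .$$
The value $\beta=1$ is the limiting Hopf threshold of the stellate cluster. Constants may depend on the fixed numbers but not on $\varepsilon$.

Write $x_j=\pi r_j$, $S_j=\pi s_j$ and $z_j=v_j+ix_j$. We drop the index for the basket cluster. A *volley* is an excursion of $x=\pi r_2$ above the level $g$.

### B. The stellate cluster retains coherence

Let $W=(z_1-i)/(z_1+i)=Ae^{i\alpha}$. The *coherence* $A<1$ is the modulus of the Kuramoto order parameter. We have $x_1=1+2\,\mathrm{Re}\sum_{m\ge1}W^m$ and
$$\dot W=2iW+R,\qquad R=-\tfrac i2(1-W)^2F,\qquad F=\varepsilon^2(i-kS_1)-c\varepsilon S. \tag{3}$$

With $h_m=(1+2im\tau)^{-1}$, define
$$\sigma=2\,\mathrm{Re}\sum_{m\ge1}h_mW^m,\qquad \varphi=\mathrm{Im}\sum_{m\ge1}\frac{h_m}{m}W^m,\qquad \Gamma=(1-W)^2\sum_{m\ge1}mh_mW^{m-1}.$$
The functions $\varphi$ and $\Gamma$ have absolutely summable coefficients, so they are continuous on the closed disc. Since $\varphi+\tau\sigma=-\arg(1-W)$, the function $\sigma$ is bounded and $(1-W)^2\sigma$ is continuous there.

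Put $\xi=S_1-1-\sigma$ and $\Phi=\varphi-\tau\xi$. Differentiation gives the exact identities
$$\dot\xi=-\xi/\tau-\mathrm{Im}(F\Gamma),\qquad \dot\Phi=S_1-1-\tfrac12\mathrm{Re}\big((1-W)F\big). \tag{4}$$

Let $\langle\cdot\rangle$ denote the mean over $\alpha$. The radial part of (3) is
$$\dot A=\tfrac{c\varepsilon}{2}(1-A^2)\,S\sin\alpha+\varepsilon^2a(W)+O(\varepsilon^2\xi), \tag{5}$$
where $a(W)=\frac12\mathrm{Re}\big[e^{-i\alpha}(1-W)^2(1+ik(1+\sigma))\big]$. Its mean is
$$\langle a\rangle=-D(A),\qquad D(A)=A\,[1-\beta(1-A^2)].$$
Coherence therefore decays on the long time scale $1/\Delta$.

### C. Gap junctions keep basket volleys sharp

The basket cluster obeys
$$\dot z=z^2+Q+i\varepsilon^2-igx,\qquad Q=\mu\varepsilon^2-c\varepsilon(S_1-1). \tag{6}$$
Pietras et al. [4] noted that such a cluster acts as one neuron when $g/\sqrt\Delta$ is large. We need this statement with error bounds.

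In the *ideal system*, we set $x=0$, let $v$ pass from $+\infty$ to $-\infty$, and increase $S$ by $\pi/\tau$ at that moment. Put
$$\rho=g/8,\quad T=2/\rho,\quad X=x/\varepsilon^2,\quad \ell=\varepsilon^2\ln(1/\varepsilon),\quad S_0(t)=\tfrac\pi\tau e^{-t/\tau}\mathbf 1_{t>0}.$$

**Lemma 1.** *Suppose that $v=\rho$, $X\asymp1$ and $S=O(1)$ at time $0$, and that $S_1=O(1)$ on $[0,T]$.*

*(i) The voltage $v$ changes sign once in $[0,T]$, at a time $t_*=1/\rho+O(\varepsilon)$. There is one volley, of height $\asymp\varepsilon^{-2}$. Moreover $v(T)=-\rho+O(\varepsilon)$, $X(T)\asymp1$, and*
$$S(t)=S(0)e^{-t/\tau}+S_0(t-t_*)+e(t),\qquad \int_0^T|e|\,dt+|e(T)|=O(\ell).$$

*(ii) If $A(0)$ is bounded away from $1$, the true and ideal time-$T$ maps differ by $O(\ell)$ in $(v,S,S_1)$ and by $O(\varepsilon\ell)$ in $W$. The same bounds hold for their derivatives with respect to the initial values of $(W,S_1,v,S,X)$. The derivatives of $X(T)$ are $O(1)$.*

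We call such an interval a *passage*, and $t_*$ its *volley time*. The interval from the end of a passage until $v$ next reaches $\rho$ is a *quiet phase*.

## III. INTERCOUPLED CLUSTERS

### A. Stellate coherence drives the basket cluster

In a quiet phase, define $\vartheta\in(0,\pi)$ by $v=-\varepsilon(\cot\vartheta+c\Phi)$. Equations (4) and (6) give exactly
$$\dot\vartheta=\varepsilon(\cos\vartheta+c\Phi\sin\vartheta)^2+\Big[\mu\varepsilon-\tfrac c2\mathrm{Re}\big((1-W)F\big)-\frac{x^2}{\varepsilon}\Big]\sin^2\vartheta. \tag{7}$$
The leading term is $\varepsilon f$, with $f=(\cos\vartheta+c\varphi\sin\vartheta)^2+\mu\sin^2\vartheta$. Its mean is
$$\bar f=\cos^2\vartheta+\big(\mu+c^2U(A)\big)\sin^2\vartheta,\qquad U(A)=\langle\varphi^2\rangle=\sum_{m\ge1}\frac{A^{2m}}{2m^2(1+4m^2\tau^2)}.$$
Thus the ripple of the inhibition acts as a positive drive $c^2\Delta\, U(A)$. Define
$$\nu(A)=\sqrt{\max\{\mu+c^2U(A),0\}},\qquad b(A)=\tfrac{\pi ch}{2}(1-A^2).$$

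The following picture guides the proofs. A volley arriving at stellate phase $\psi=\alpha+\arctan2\tau$ adds $\varepsilon b\sin\psi$ to the coherence. The next volley comes after a time $\pi/(\varepsilon\nu)$, during which the coherence loses $\varepsilon\pi D/\nu$. A rhythm needs the gain to balance the loss, and the waiting time to be a whole number of stellate periods. As $\mu\uparrow0$, the balance first becomes possible at
$$c_*^2=2\sqrt2\,(1-\beta)/h^2 .$$
The coupling $J_*$ of the abstract equals $\pi c_*\sqrt\Delta$.

### B. Asynchrony remains stable

**Proposition 2.** *Under the standing assumptions, (1) has an exponentially stable equilibrium with $r_1=1/\pi+O(\Delta)$ and $r_2=O(\Delta)$.*

### C. Subcritical coupling extinguishes volleys

**Theorem 3.** *Under the standing assumptions, let $c\le c_*$. There is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every solution of (1) satisfies $\pi r_2(t)<g$ for all sufficiently large $t$.*

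The theorem covers all initial conditions. Hence no transient input, of any shape or strength, can switch on sustained volleys.

### D. Supercritical coupling supports many rhythms

Where $\nu>0$, set
$$L=\frac{\pi D}{b\nu},\qquad \chi=\frac{2\pi b\nu'}{\nu^2},\qquad \Lambda=\frac{2(1+A^2)}{1-A^2}-2\beta-\frac{D\nu'}{\nu}.$$
Call an interval $[A_-,A_+]\subset(0,1)$ with $A_-<A_+$ *admissible* if, throughout it,
$$\nu>0,\qquad L<1,\qquad \chi\sqrt{1-L^2}<4,\qquad \Lambda>0. \tag{8}$$

**Theorem 4.** *Under the standing assumptions, let $[A_-,A_+]$ be admissible. There is $C$ such that, for all small $\varepsilon$ and every integer $n$ with*
$$\frac1{\varepsilon\nu(A_+)}+C\le n\le\frac1{\varepsilon\nu(A_-)}-C,$$
*system (1) has an exponentially stable periodic orbit of period $\pi n+O(\varepsilon)$. In each period, $W$ makes $n$ turns and the basket cluster fires one volley, of height $\asymp1/\Delta$. The coherence is $A_n+O(\varepsilon)$, where $\varepsilon n\,\nu(A_n)=1$.*

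**Corollary 5.** *Fix $\tau,g,k$ as above and any $c>c_*$. There is $\mu_0>0$ with the following property. For each $\mu\in(-\mu_0,0)$ and all sufficiently small $\Delta$, the stable asynchronous state coexists with at least $C_0\Delta^{-1/2}$ of these rhythms, where $C_0>0$ is independent of $\Delta$.*

*Proof.* The conditions (8) are open, so it suffices to find an admissible interval at $\mu=0$. The coefficients of $U$ decrease with $m$. Hence $u=(1-A^2)U/A^2$ decreases from the value $h^2/2$, and
$$L=\frac{2[1-\beta(1-A^2)]}{c^2h\sqrt{(1-A^2)u}}$$
increases strictly from $c_*^2/c^2<1$ to $\infty$. Just to the left of the point where $L=1$, the first three conditions hold.

The inequality $u'\le0$ gives $A\nu'/\nu\le1/(1-A^2)$. Therefore $\Lambda\ge(1+2A^2)/(1-A^2)-\beta>0$. Now apply Proposition 2 and Theorem 4. ∎

**Example.** Take $\tau=1$, $g=2$, $k=0$, $c=30$ and the interval $[0.91,0.99]$. Here $U/A^2$ is increasing and lies in $[1/10,1/9]$. At $\mu=0$ we have $A\nu'/\nu\le1+\frac54\sum_{m\ge2}m^{-3}<1.26$. It follows that
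$$L\le\frac{10\sqrt2}{900(1-A^2)}<0.8,\qquad \chi\le1.26\sqrt2\,\pi^2\,\frac{1-A^2}{A^2}<3.7 .$$
Also $\pi\,[U(0.91)^{-1/2}-U(0.99)^{-1/2}]\ge3\pi(1/0.91-1/0.99)>0.83$. For $\mu<0$ close to zero and small $\varepsilon$, there are therefore at least $0.8/|J_c|$ stable rhythms.

### E. Summary of the effect of coupling

| Coupling, in the regime (2) | Asynchronous state | Sustained basket volleys |
|---|---|---|
| $c\le c_*$, any fixed $\mu<0$ | stable | none, from any initial condition |
| $c>c_*$, fixed $\mu<0$ near zero | stable | at least $C_0\Delta^{-1/2}$ stable rhythms |

## IV. DISCUSSION

Neither the strong coupling nor the count of two states found in [1] is a limit of the stellate–basket architecture. Exponentially stable orbits persist under perturbation. So for every $N$, there is an open set of parameters, with $|J_c|$ as small as desired, on which asynchrony coexists with $N$ rhythms. These sets include small nonzero $g_1$ and $J_2$.

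The states can hardly be told apart by the stellate firing rate. Averaging the second identity in (4) over a period shows that the mean rate is $1/\pi+O(\Delta)$ in all of them. The stored quantity is the stellate coherence, which the basket cluster reads and refreshes.

Transient inputs to the two clusters can switch between any two states. To see this, choose smooth positive functions $r_j(t)$ with the required end values of $r_j$ and $\dot r_j$. The final value of $s_j$ imposes one integral constraint, which can be met on a long enough interval. The rate equations then determine $v_j$, and the voltage equations determine the inputs. This argument does not bound their size or duration.

The results have the following limits:

- They are asymptotic, and require the tonic input to be tuned within $O(\Delta)$.
- Theorem 3 does not cover $\mu\to0$ together with $\varepsilon$, and does not exclude oscillations without volleys.
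- The number of rhythms is a lower bound.
- Attraction is slow, at a rate of order $\Delta$, and finite networks are not treated.

At the values $\Delta=0.3$, $\tau=1$, $J_1=-2.5$ of [1], our formula gives $J_*\approx4.4$, against the observed $|J_c|\approx5$. Those parameters lie outside our hypotheses, so the agreement may be accidental.

## V. APPENDIX

### A. A priori bounds

Each cluster obeys $\dot z_j=z_j^2+Q_j+i(\Delta-g_jx_j)$, with $Q_j\le1$, $g_1=0$ and $g_2=g$. Therefore
$$\frac{d}{dt}\arg(z_j+i)=x_j-1+\frac{(1-Q_j)(x_j+1)+(\Delta-g_jx_j)v_j}{|z_j+i|^2}\ge x_j-1-\Delta-g .$$
This gives $\int_t^{t'}x_j\le\pi+C(t'-t)$, and so
$$S_j(t)\le S_j(0)e^{-t/\tau}+C. \tag{9}$$
The function $H=(1+|z_j|^2)/x_j$ satisfies $\dot H\le(|Q_j-1|+g)H+2\Delta$. Hence solutions remain in the phase space for all positive times.

### B. Proof of Lemma 1

Let $w=-1/z=p+iq=|w|e^{i\gamma}$, with $0<\gamma<\pi$, and let $Y=\tau S+\gamma$. Then $x=q/|w|^2$, and (6) gives
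$$
\begin{aligned}
\dot p&=1+Q(p^2-q^2)-2\varepsilon^2pq+gq\sin2\gamma,\\
\dot q&=2Qpq+\varepsilon^2(p^2-q^2)-gq\cos2\gamma,\\
\dot Y&=-S+Qq+\varepsilon^2p-\tfrac g2\sin2\gamma .
\end{aligned}\tag{10}
$$
Initially $p=-1/\rho+O(\varepsilon^4)$ and $\hat q:=q/\varepsilon^2\asymp1$. Since $Q=O(\varepsilon)$, Gronwall's inequality gives $\hat q\asymp1$ and $\dot p=1+O(\varepsilon)$ on $[0,T]$. This proves the claims about $v$, $t_*$, $X(T)$ and the height. When $x=g$, $|v|$ is large and $\dot x$ has the sign of $v$, so there is exactly one volley.

Put $\gamma_0=\pi\mathbf 1_{p<0}$. Then
$$|\gamma-\gamma_0|+|\partial\gamma/\partial\hat q|\le\frac{C\varepsilon^2}{|p|+\varepsilon^2}, \tag{11}$$
and the right side has integral $O(\ell)$. The function $\tilde S=(Y-\gamma_0)/\tau$ jumps by $\pi/\tau$ at $t_*$. At other times it obeys $\tau\dot{\tilde S}=-\tilde S+O(\varepsilon^2+|\gamma-\gamma_0|)$. This proves (i).

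For (ii), take $p$ as the independent variable and $(t,We^{-2it},S_1,Y,\hat q)$ as the unknowns. The right sides are smooth functions of $p$, $\gamma$, $\varepsilon$ and the unknowns. Replace $q$ by $0$ and $\gamma$ by $\gamma_0$, and delete $\varepsilon^2p$ from $\dot Y$. The first four equations then form the ideal system.

These replacements change the right sides, and their derivatives in the unknowns, by at most a multiple of the bound in (11). Gronwall's inequality, applied to the equations and their variational equations, gives a $C^1$ error $O(\ell)$. The equation for $We^{-2it}$ carries a factor $\varepsilon$, so its error is $O(\varepsilon\ell)$. At both ends $p$ is bounded away from zero. Returning to the original variables and to the fixed time $T$ therefore preserves these bounds. ∎

### C. Quiet phases

Suppose a passage starts with $S,\xi=O(\varepsilon)$ and $X\in[1/(2g),2/g]$. Lemma 1 applies, by (9). Place $t=0$ at the volley time, and write $E=e^{-t/2\tau}\mathbf 1_{t>0}$.

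In the following quiet phase we have $-2\rho\le v\le\rho$, because $\dot v>0$ at $v=-2\rho$. Since $\dot X=1-(g-2v)X$, the variable $X$ relaxes exponentially towards $[2/(3g),4/(3g)]$. By Lemma 1 and (4),
$$x\asymp\varepsilon^2,\qquad S=S_0+O(\varepsilon E+\varepsilon^2),\qquad \xi=O(\varepsilon E+\varepsilon^2). \tag{12}$$

The phase starts with $\vartheta\asymp\varepsilon$ and, if it ends, ends with $\pi-\vartheta\asymp\varepsilon$. By (7), $\dot\vartheta=\varepsilon(1+O(\sin\vartheta))$. In particular $\vartheta=O(\varepsilon t)$, and the phase lasts at least $\mathrm{const}/\varepsilon$. Substituting (12) into (7) gives
$$\dot\vartheta=\varepsilon f+\varepsilon^2f_1+O(\varepsilon^3),\qquad f_1=-\tfrac c2\mathrm{Re}\big[(1-W)(i-k-k\sigma)\big]\sin^2\vartheta. \tag{13}$$

On a window of length $\pi$ we have $W(t+s)=W(t)e^{2is}+O(\varepsilon)$. By uniform continuity, the window averages of $f$ and $a$ are $\bar f+o(1)$ and $-D+o(1)$. These estimates are uniform up to $A=1$. The second also requires $A$ to be bounded away from $0$.

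Finally, $\int_0^\infty S_0(t)\sin(\alpha(0)+2t)\,dt=\pi h\sin\psi$, where $\psi=\alpha(0)+\arctan2\tau$. Suppose $A(0)$ is bounded away from $0$. For $t=O(1/\varepsilon)$ up to the next volley time, (3) and (5) give
$$A(t)=A(0)+\varepsilon b\sin\psi-\varepsilon^2Dt+O(\varepsilon E)+o(\varepsilon),\qquad \alpha(t)=\alpha(0)+2t+O(\varepsilon), \tag{14}$$
with $b$ and $D$ evaluated at $A(0)$.

### D. Proof of Proposition 2

Put $v=\varepsilon\hat v$. At equilibrium, $x=\varepsilon^2/(g-2v)$, $v_1=-\varepsilon^2/(2x_1)$ and $x_1=1+O(\varepsilon^2)$. The remaining equation is $\hat v^2+\mu+O(\varepsilon)=0$. The implicit function theorem gives a root near $-\sqrt{|\mu|}$.

The characteristic equation is $p_1p_2=4c^2\varepsilon^2x_1x=O(\varepsilon^4)$, where
$$
\begin{aligned}
p_1&=(1+\tau\lambda)\big[(\lambda-2v_1)^2+4x_1^2\big]+2k\varepsilon^2x_1,\\
p_2&=(1+\tau\lambda)\big[(\lambda-2v)(\lambda-2v+g)+4x^2\big].
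\end{aligned}
$$
At $\varepsilon=0$ the roots are $-g$, $-1/\tau$ (twice), and the simple roots $0$ and $\pm2i$. The zero root moves to $-2\varepsilon\sqrt{|\mu|}+O(\varepsilon^2)$. The root $2i$ moves to $2v_1+2ix_1+\frac i2k\varepsilon^2h_1+O(\varepsilon^4)$, whose real part is $-(1-\beta)\varepsilon^2+O(\varepsilon^4)$. All six roots are therefore stable. ∎

### E. Proof of Theorem 3

Suppose $x\ge g$ at arbitrarily late times. By (9), we may assume $S_1,S=O(1)$, so that $Q=O(\varepsilon)$.

**Step 1: the basket cluster synchronises.** Put $\tilde v=v-g/2$, $\Omega=\tilde v^2+x^2+g^2/4$ and $V=x/\Omega$. Then
$$\dot V=\frac{\varepsilon^2}{\Omega}-\frac{2g\tilde v^2+2Q\tilde v+2\varepsilon^2x}{\Omega}\,V\le-\Big(\frac{2g\tilde v^2}{\Omega}-C\varepsilon\Big)V+C\varepsilon^2 .$$
Let $\mathcal K$ be the set $\{V\le4/(5g)\}$ together with the real axis and $\infty$. It is compact, contains $\{x\ge g\}$, and excludes $z=(1+i)g/2$.

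In the disc coordinate $(z-i)/(z+i)$, the field $z^2-igx$ is Lipschitz on the closed disc, and (6) is $O(\varepsilon)$-close to it. A solution of this limit equation visits $\infty$ only at isolated times. It has $\tilde v\equiv0$ on an interval only if $z\equiv(1+i)g/2$.

By compactness and continuous dependence, there is $\omega_0>0$ such that $\int_t^{t+1}2g\tilde v^2/\Omega\ge2\omega_0$ whenever $z(t)\in\mathcal K$. In that case
$$V(t+1)\le e^{-\omega_0}V(t)+C\varepsilon^2,$$
so $z(t+1)\in\mathcal K$ as well. Iterating, we eventually have $V=O(\varepsilon^2)$.

From then on, $q=O(\varepsilon^2)$ and $\dot p=1+O(\varepsilon)$ whenever $|z|\ge\rho/2$. After the next volley the solution thus reaches $v=-\rho$ with $x=O(\varepsilon^2)$. By (7), it needs a time at least $\mathrm{const}/\varepsilon$ to reach $v=\rho$. By then $S,\xi=O(\varepsilon^2)$ and $X\in[1/(2g),2/g]$.

Appendix C therefore applies to all later passages, and there are infinitely many of them. Denote their volley times by $t_j$, and put $A_j=A(t_j)$.

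**Step 2: low coherence cannot trigger a volley.** Choose $a_0\in(0,1)$ with $\mu+c^2U(a_0)<0$. Once $E\le\varepsilon^2$, the coherence changes by $O(\varepsilon^2)$ within a window of length $\pi$. It decreases across each window on which $A\ge a_0/2$. Thus, for $t_j+4\tau\ln(1/\varepsilon)\le t'\le t\le t_{j+1}$,
$$A(t)\le\max\{A(t'),a_0/2\}+O(\varepsilon^2). \tag{15}$$
In particular, $A\le\max\{A_j,a_0/2\}+O(\varepsilon)$ on $[t_j,t_{j+1}]$.

If $A_j\le a_0$, then $\bar f$ is uniformly negative near $\vartheta=\pi/2$. There $\vartheta$ decreases across every window, so it never approaches $\pi$ and the quiet phase never ends. Hence $A_j>a_0$ for all $j$.

**Step 3: every cycle loses coherence.** We have $U\le h^2A^2/(2(1-A^2))$. For $0<A<1$, the assumptions $\mu<0$ and $c\le c_*$ give
$$b\nu<bc\sqrt U\le\frac{\pi c^2h^2}{2\sqrt2}\,A\le\pi(1-\beta)A\le\pi D .$$
The inequality $b\nu<\pi D$ also holds at $A=1$, where $b=0$. We can therefore choose $\omega>0$ with $\pi D/(\nu+\omega)-b\ge2\omega$ on $[a_0,1]$.

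Let $\nu_j=\nu(A_j)$. By Step 2, the window averages of $\dot\vartheta$ are at most
$$\varepsilon(1+o(1))\big[\cos^2\vartheta+(\nu_j+\omega/2)^2\sin^2\vartheta\big].$$
The reciprocal of the bracket has integral $\pi/(\nu_j+\omega/2)$ over $(0,\pi)$. So the quiet phase has not ended at $t'=t_j+\pi/(\varepsilon(\nu_j+\omega))$.

By (14), $A(t')\le A_j-2\omega\varepsilon+o(\varepsilon)$. By (15), $A_{j+1}\le A_j-\omega\varepsilon$. This cannot hold for all $j$. ∎

### F. Existence of the rhythms in Theorem 4

From now on $W$ lies in a fixed compact annulus inside the disc, where all the functions of Section II B are smooth.

We use first-order averaging in the following form. Let $H(\vartheta,W)$ be smooth with $\langle H\rangle=0$. Over a time $O(1/\varepsilon)$ containing at most one volley,
$$\int H\,dt=O(1). \tag{16}$$
Indeed, write $H=2\partial_\alpha\tilde H$. Then $d\tilde H/dt=H+O(|R|+|\dot\vartheta|)$, and the error has integral $O(1)$. Integration by parts extends (16) to integrals with a weight of bounded size and bounded total variation.

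On the section $v=\rho$, consider the box
$$A\in[A_-,A_+],\quad |\alpha+2/\rho+\arctan2\tau|\le\pi/2,\quad |\xi|\le\varepsilon,\quad 0\le S\le\varepsilon,\quad X\in[1/(2g),2/g].$$
It lies in the phase space, since $1+\sigma$ is a weighted average of $x_1$ over the circle $|W|=A$ and is thus bounded below by a positive constant. By Lemma 1, $\psi=\alpha+2/\rho+\arctan2\tau+O(\varepsilon)$.

Let $\Theta=\int_0^\vartheta d\vartheta/\bar f$, with $A$ frozen at its initial value. By (13), (14) and (16), $\Theta=\varepsilon t+O(\varepsilon)$. The solution therefore returns to the section after a time
$$P=\frac{\pi}{\varepsilon\nu(A)}+O(1).$$
The crossing is transversal, so the return map is continuous. Over one return, (14) shows that

- $\alpha$ increases by $2P+O(\varepsilon)$;
- $A$ increases by $\varepsilon b\,(\sin\psi-L)+o(\varepsilon)$.

For $n$ in the stated range, the first increment minus $2\pi n$ has opposite signs on the faces $A=A_\pm$. Since $0<L<1$, the second increment has opposite signs on the two $\alpha$-faces. By Appendix C, the variables $\xi,S,X$ return to the interiors of their intervals. Their increments therefore also have opposite signs on their respective faces.

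The Poincaré–Miranda theorem [12] states that continuous functions on a box, one for each pair of opposite faces and taking opposite signs on that pair, have a common zero. Here such a zero is a periodic orbit. It satisfies $P=\pi n+O(\varepsilon)$, $A=A_n+O(\varepsilon)$ and
$$\cos\psi=\sqrt{1-L^2}+o(1). \tag{17}$$

### G. Stability of the rhythms in Theorem 4

Fix one of these orbits, and put $y=(\alpha,A,\vartheta)$ and $\zeta=(\xi,S,x)/\varepsilon^2$. All estimates below are uniform in $n$.

Replace the passage by the ideal passage with the same initial data. On it, (7) holds with $x=0$ and with $\vartheta$ taken modulo $\pi$. By Lemma 1, the resulting curve $y(t)$ is closed apart from one jump of size $O(\varepsilon\ell)$.

Put $t=0$ at the ideal spike, where $\dot\vartheta=\varepsilon$. We work on $[-P/2,P/2]$ and write $d=1+|t|$. Outside the passage, $|\sin\vartheta|\asymp\varepsilon d$.

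**Step 1: reduction to three multipliers.** Take a variation with $|\delta y|+|\delta\zeta|\le1$ at $t=-P/2$. Let $K=1+\sup(|\delta y|+|\delta\xi|)$, using the ideal variation during the passage.

Outside the passage,
$$\delta v=\varepsilon\,\delta\vartheta/\sin^2\vartheta-c\varepsilon\,\delta\Phi=O\big(K/(\varepsilon d^2)\big).$$
Before the passage, the damped equations for $x,S,\xi$ therefore give $\delta x,\delta S=K\,O(\varepsilon/d^2+\varepsilon^2)$ and $\delta\xi=O(K\varepsilon^2)$.

On entry to the passage, the variations of $(W,S_1,v,S,X)$ are all $O(K/\varepsilon)$. By Lemma 1(ii), the true and ideal variations differ at the exit by $O(K\ell)$ in $y$ and by $O(K\ell/\varepsilon)$ in $S$ and $\xi$. Also $\delta x=O(K\varepsilon)$ there. The ideal spike is displaced in time by $-\delta\vartheta(0)/\varepsilon$. Hence, over the whole period,
$$
\begin{aligned}
\delta x&=K\,O(\varepsilon/d^2+\varepsilon^2),\\
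\delta S&=\varepsilon^{-1}\delta\vartheta(0)\,\dot S_0+K\,O(\ell E/\varepsilon+\varepsilon/d^2+\varepsilon^2),\\
\delta\xi&=O(|\delta\vartheta(0)|E)+K\,O(\ell E/\varepsilon+\varepsilon^2).
\end{aligned}
$$
Here $\dot S_0$ is the distributional derivative, whose Dirac mass accounts for the displaced jump.

The equation for $y$ is affine in $S$, with a coefficient $\varepsilon B(y)$ satisfying $B_A=\frac c2(1-A^2)\sin\alpha$ and $B_\vartheta=O(\sin^2\vartheta)$. Its derivative in $\xi$ is $O(\varepsilon|\sin\vartheta|+\varepsilon^2)$, and its derivative in $x$ is $O(\varepsilon)$. Let $\mathcal A(t)$ be its Jacobian in $y$ at fixed $(\xi,S,x)$. We obtain
$$\delta\dot y=\mathcal A\,\delta y+\delta\vartheta(0)\,B\dot S_0+e,\qquad \int|e|=O(K\ell), \tag{18}$$
where $e$ includes the jump at the exit.

Since $\int|\mathcal A|=O(1)$, we get first $\delta\vartheta(0)=O(1+K\ell)$ and then $K=O(1+K\ell/\varepsilon)$. As $\ell/\varepsilon\to0$, it follows that $K=O(1)$.

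Let $\Psi(t)$ be the propagator of $\mathcal A$ from $0$ to $t$. Set
$$\tilde B=\int\Psi^{-1}B\dot S_0\,dt,\qquad M=\Psi(P/2)\,(\mathrm{Id}+\tilde B\otimes d\vartheta)\,\Psi(-P/2)^{-1}.$$
The entries $\mathcal A_{\vartheta\alpha}$ and $\mathcal A_{\vartheta A}$ are $O(\varepsilon^2d)$, and $B_\vartheta=O(\varepsilon^2d^2)$. These bounds, and one integration by parts for the $A$ component, give
$$\tilde B_\vartheta=O(\varepsilon^2),\qquad \tilde B_A=-2b\cos\psi+O(\varepsilon). \tag{19}$$
In particular, $M$ and $M^{-1}$ are bounded.

On $[P/4,P/2]$, the damped equations give $\delta\zeta(P/2)=O(\sup|\delta y|)$ up to an exponentially small term. By (18), the true monodromy matrix in the variables $(y,\zeta)$ is therefore
$$\begin{pmatrix}M+O(\ell)&O(\ell)\\O(1)&O(\ell)\end{pmatrix}.$$
The graph transform of this matrix is a contraction, and yields an invariant graph over $y$ with bounded slope. So three multipliers are $O(\ell)$. The other three are the eigenvalues of a real matrix $M+O(\ell)$.

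**Step 2: two multipliers are complex conjugate.** The matrix $M$ is conjugate to $\Pi\,(\mathrm{Id}+\tilde B\otimes d\vartheta)$, where $\Pi$ is the propagator of $\mathcal A$ from one spike to the next.

The $\alpha$ and $A$ rows of $\mathcal A$ have $L^1$ norm $O(\varepsilon)$. In the $\vartheta$ row, (16) lets us replace $f$ by $\bar f$ with an error $O(\varepsilon)$. We have $\bar f=1$ at the spikes, and
$$\varepsilon\oint\frac{\partial_A\bar f}{\bar f}\,dt=\int_0^\pi\frac{\partial_A\bar f}{\bar f^{\,2}}\,d\vartheta+O(\varepsilon)=\frac{\pi\nu'}{\nu^2}+O(\varepsilon). \tag{20}$$
Up to $O(\varepsilon)$, the matrix $\Pi$ is thus the shear $\delta\vartheta\mapsto\delta\vartheta+(\pi\nu'/\nu^2)\,\delta A$. By (19), the three multipliers are within $o(1)$ of $1$ and of the roots of
$$\lambda^2-(2-\chi\cos\psi)\lambda+1=0 .$$
By (8) and (17), $\chi\cos\psi$ stays in a compact subset of $(0,4)$. Two multipliers therefore form a nonreal pair $\lambda,\bar\lambda$. The third must be the trivial multiplier, which is exactly $1$. Taking determinants and using (19),
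$$|\lambda|^2=\exp\oint\mathrm{tr}\,\mathcal A\,dt+O(\ell). \tag{21}$$

**Step 3: the stellate part of the trace.** At fixed $F$, the Cartesian divergence of (3) is
$$-2\,\mathrm{Im}\big((1-W)F\big)=2\frac{d}{dt}\ln(1-A^2)-2\varepsilon^2\frac{|1-W|^2}{1-A^2}.$$
The dependence of $F$ on $\sigma(W)$ adds $-k\varepsilon^2\,\mathrm{Im}\,\Gamma$, whose mean is $2\beta\varepsilon^2$. Passing to polar coordinates adds a total time derivative. By (16),
$$\oint(\mathcal A_{\alpha\alpha}+\mathcal A_{AA})\,dt=\frac{\pi\varepsilon}{\nu}\Big[2\beta-\frac{2(1+A^2)}{1-A^2}\Big]+O(\varepsilon^2). \tag{22}$$

**Step 4: the basket part of the trace.** Put $f_\varepsilon=\varepsilon f+\varepsilon^2f_1$. By (7) and (12),
$$\oint\mathcal A_{\vartheta\vartheta}\,dt=\oint\partial_\vartheta f_\varepsilon\,dt+O(\varepsilon^2).$$

We construct a smooth positive function $G=1/\bar f+\varepsilon G_1+\varepsilon^2G_2$ of $(\vartheta,W)$, with period $\pi$ in $\vartheta$, such that
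$$2\partial_\alpha G+\partial_\vartheta(f_\varepsilon G)=O(\varepsilon^3).$$
At order $\varepsilon$ we need $2\partial_\alpha G_1=-\partial_\vartheta(f/\bar f)$. This is solvable because $\langle f/\bar f\rangle=1$. By adding a function of $(\vartheta,A)$ to $G_1$, we arrange that $\langle fG_1+f_1/\bar f\rangle=0$. The equation at order $\varepsilon^2$ is then solvable for $G_2$.

Along the orbit, (13) gives
$$\frac{d}{dt}\ln G=-\partial_\vartheta f_\varepsilon-\frac{\partial_A\bar f}{\bar f}\,\dot A+O(\varepsilon|R|+\varepsilon^3).$$
Integrate this over a period. The left side contributes only the $O(\varepsilon\ell)$ jump, and the error term contributes $O(\varepsilon^2)$.

Now insert (5) for $\dot A$. Its $S$ term contributes $O(\varepsilon^2)$, because $\partial_A\bar f=O(\sin^2\vartheta)$. By (16), the function $a$ may be replaced by $-D$. Using (20), we find
$$\oint\mathcal A_{\vartheta\vartheta}\,dt=\frac{\pi\varepsilon D\nu'}{\nu^2}+O(\varepsilon^2). \tag{23}$$

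Combining (21)–(23),
$$|\lambda|^2=1-\frac{\pi\Lambda}{\nu}\,\varepsilon+O\big(\varepsilon^2\ln(1/\varepsilon)\big)<1 .$$
All five nontrivial multipliers lie inside the unit circle, which completes the proof of Theorem 4. ∎
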